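# Node to area augmentation without unit requirements is in RNC, and takes randomized near-linear time for polynomial weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of adding a minimum number of edges to a graph so that every vertex is joined to every area $W$ by $r(W)$ edge-disjoint paths, or equivalently, of covering a symmetric semi-monotone function. We assume that no requirement equals 1, the problem being NP-hard otherwise. When multiplicities and requirements are polynomially bounded, we give a Monte Carlo algorithm that finds an optimal solution in time near-linear in the size of the input. Earlier bounds were of order at least $n^4$. We also show that the problem is in RNC, even when these numbers are arbitrary and written in binary. The same two bounds, under the same conditions on the numbers, hold for splitting off a vertex of even degree from a 2-edge-connected graph while preserving the node to area connectivity of all vertex sets at once.

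*Keywords:* Edge-connectivity augmentation; Semi-monotone functions; Splitting off; Randomized and parallel algorithms

## 1. Introduction

Our graphs are undirected, and parallel edges are stored as multiplicities. The input graph $G=(V,E)$ has $n\ge2$ vertices and $m$ adjacent pairs. The number of edges of a graph $L$ leaving a set $X$ is $d_L(X)$. The notation $\tilde O$ hides polylogarithmic factors.

Watanabe and Nakamura [15] showed how to make a graph $k$-edge-connected with the fewest new edges. For this problem Benczúr [1] gave an RNC algorithm, Benczúr and Karger [2] reached time $\tilde O(n^2)$, and Cen, Li and Panigrahi [4] reached near-linear time. Cen, He, Li and Panigrahi [3] obtained almost-linear time when only a set of terminals has to become $k$-edge-connected. The last two results are Monte Carlo and assume polynomially bounded numbers. All of them concern a single target $k$.

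In the *node to area augmentation problem* we are given non-empty sets $W\subseteq V$, called areas, each with its own integer requirement $r(W)\ge0$. We want the fewest new edges that provide $r(W)$ edge-disjoint paths from $v$ to $W$, for every area $W$ and every $v\notin W$. For $X\ne\emptyset$, let $\rho(X)$ be the largest requirement of an area disjoint from $X$, or 0 if there is none. By Menger's theorem, the set $M$ of new edges must satisfy

$$d_{G+M}(X)\ge\rho(X)\quad\text{for all }\emptyset\ne X\subseteq V.\tag{1}$$

We treat (1) for any *monotone* function $\rho$, that is, any non-negative integer function with $\rho(V)=0$ and $\rho(X')\ge\rho(X)$ for $\emptyset\ne X'\subseteq X$. The minimum of $|M|$ is denoted by $Opt$. Put $R(\emptyset)=R(V)=0$, and $R(X)=\max\{\rho(X),\rho(V-X)\}$ otherwise. The functions $R$ obtained in this way are exactly the symmetric semi-monotone functions of Grappe and Szigeti [8]: given such an $R$, take $\rho(X)=\min\{R(Z):\emptyset\ne Z\subseteq X\}$. The problem is NP-hard for functions with values in $\{0,1\}$, see [8,10]. We therefore assume throughout that

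$$\rho(X)\ne1\quad\text{for all }X.\tag{2}$$

Under (2), Ishii and Hagiwara [10] solved the problem in time $O(m+pn^4(r^*+\log n))$, for $p$ areas with largest requirement $r^*$. Ishii [9] solved it for monotone functions in time $O(n^4(m+n\log n+q))$, where $q$ is the time of one evaluation of $\rho$. We know of no better published bounds. A short proof of the underlying minimax theorem is given in [8].

We prove that, under (2), an optimal solution can be found by a Monte Carlo algorithm in time
$$\tilde O\Big(n+m+\sum_W|W|\Big)$$
if multiplicities and requirements are polynomially bounded, and in RNC if they are arbitrary; see Theorem 17. Theorem 16 gives the corresponding statement for monotone functions. No parallel result of this strength is expected for pairwise requirements. There a single pair already encodes a maximum flow problem, which is P-complete for binary capacities, see [7,12].

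Some terminology is needed to describe the method. Following Frank [5], we work with graphs $K$ on $V+s$. Let $f_K(X)$ be the number of edges between $s$ and $X\subseteq V$. A non-empty set $X\subsetneq V$ is *in-violated* if $d_K(X)<\rho(X)$, and *out-violated* if $d_K(X)<\rho(V-X)$. Its *violation* is the difference of the two sides. If there is no set of either kind, then $K$ *covers* $R$.

To *split off* two edges $su,sv$ is to replace them by a *split edge* $uv$, which may be a loop. We say that the pair *lies in* $X$ if $u,v\in X$. The operation lowers $d_K(X)$ by 2 for these sets $X\subseteq V$ and changes no other such degree. Splittings are *admissible* if the resulting graph covers $R$, and *complete* if they isolate $s$. A component $C$ of $K-s$ is *small* if $f_K(C)=1$, and *big* if $f_K(C)\ge3$.

Let $Q$ be the maximum of $\sum_{X\in\mathcal X}(R(X)-d_G(X))$ over the subpartitions $\mathcal X$ of $V$. Clearly $Opt\ge\lceil Q/2\rceil$. Similarly, if $H$ covers $R$ and $H-s=G$, then $f_H(V)\ge Q$. In case of equality we call $H$ a *minimum extension*. We use the following two facts from [8].

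**Theorem 1** (Grappe and Szigeti [8]). *Suppose that (2) holds.*

(1.1) *If $K$ covers $R$, $f_K(V)$ is even and the number of small components is not 1, then $K$ has a complete admissible splitting off.*

(1.2) *Let $Q$ be even, and let $H$ be a minimum extension with exactly one small component $C$. Suppose that $R(X)>d_G(X)$ for some $X\subseteq C$, and that the edge from $s$ to $C$ forms no admissible pair with an edge from $s$ to a big component. Then $Opt=Q/2+1$.*

Statement (1.1) is Step 2 in the proof of [8, Theorem 12], a step which does not use the minimality of the extension. The situation in (1.2) is called an *obstacle* in [8], and the conclusion is given by Theorems 11 and 13 there.

Our task is to find the splitting of (1.1) without examining pairs one at a time. We split off many random pairs at once, and then undo those lying in certain violated sets. A constant fraction survives in expectation (Lemma 9), so $O(\log n)$ rounds suffice when the degree of $s$ is polynomial. A merging procedure makes this degree polynomial in $O(\log n)$ parallel rounds (Lemma 12). We also construct a minimum extension and recognize the obstacle within the same bounds (Lemmas 6 and 13).

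Random pairs were used for splitting off by Lau and Yung [13]. Random matchings, accepted or rejected as a whole, are used in [3] to gain the last unit of connectivity. Our analysis combines an exchange argument in the style of the sampling lemma [6] with the three-set uncrossing of [8, Lemma 8]. The constants are large and we do not try to improve them.

We treat the two models of computation together. A *batch* is either a laminar family on $V$, given by its forest, or a family $\{U-T_1,\dots,U-T_h\}$, where the $T_j$ are disjoint subsets of $U\subseteq V$. A batch has $O(n)$ members. We say that a task can be done *efficiently* if there are algorithms of both of the following kinds.

- *Sequential:* if all multiplicities and values of $\rho$ are bounded by a polynomial in $n$, the algorithm takes time $\tilde O(n+m)$ and evaluates $\rho$ on $O(\log^2n)$ batches.
- *Parallel:* for arbitrary numbers in binary, the algorithm takes polylogarithmic time on polynomially many processors, an evaluation of $\rho$ counting as one operation.

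Both must be correct *with high probability*, that is, with probability $1-n^{-c}$ for any prescribed constant $c$.

## 2. Preliminaries

This section collects the inequalities and subroutines that we need. For $Y_1,Y_2,Y_3\subseteq V$, put $Y_i^\star=Y_i-\bigcup_{j\ne i}Y_j$ for $i\le3$, and $Y_4^\star=Y_1\cap Y_2\cap Y_3$. The following standard inequalities hold for subsets of $V$, as one checks edge by edge.

$$d_K(X)+d_K(Y)\ge d_K(X\cap Y)+d_K(X\cup Y),\tag{3}$$

$$d_K(X)+d_K(Y)\ge d_K(X-Y)+d_K(Y-X)+2f_K(X\cap Y),\tag{4}$$

$$\sum_{i=1}^3d_K(Y_i)\ge\sum_{i=1}^4d_K(Y_i^\star)+2f_K(Y_4^\star).\tag{5}$$

We will also use

$$d_K(X)-d_K(V-X)=f_K(X)-f_K(V-X).\tag{6}$$

A non-empty set $X$ is *extreme* in a graph $L$ if $d_L(Z)>d_L(X)$ for all $\emptyset\ne Z\subsetneq X$. We only consider extreme sets contained in $V$. By (4) they form a laminar family. Every non-empty $X\subseteq V$ contains an extreme set $Z$ with

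$$d_L(Z)\le d_L(X),\qquad\text{and hence}\qquad\rho(Z)-d_L(Z)\ge\rho(X)-d_L(X).\tag{7}$$

**Theorem 2** ([4,11,12]). *Let $L$ have $O(n)$ vertices and $m'$ adjacent pairs. The following can be done with high probability.*

(2.1) *For polynomially bounded multiplicities, the extreme sets of $L$ and their degrees can be found in time $\tilde O(n+m')$.*

(2.2) *Let $L$ have edge-connectivity $k>0$, and let $z$ be a vertex. The maximal sets of degree $k$ avoiding $z$ are disjoint. They can be found in time $\tilde O(n+m')$ for polynomially bounded multiplicities, and in RNC for arbitrary ones.*

Here (2.1) is [4, Theorem 1.4]. The sets in (2.2) correspond to the components left when the node containing $z$ is deleted from the cactus of minimum cuts. This cactus is computed in [11], and all minimum cuts are listed in RNC in [12]. The answers are unique, so the error probabilities can be reduced by majority vote.

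The next claim uses random contraction, which was applied to extreme sets in [2]. We include a proof for binary multiplicities.

**Claim 3.** *The extreme sets of a graph with arbitrary multiplicities can be found in RNC.*

**Proof.** Let the graph have $\nu$ vertices. It suffices to build a list of polynomial length containing all extreme sets. By (7), a listed set is then extreme if and only if all its listed proper subsets have larger degree.

List the singletons and the components. Then, for every positive multiplicity $w$ that occurs, do the following. Contract the pairs of multiplicity greater than $w$. Replace every other pair, of multiplicity $\mu$ say, by $\lfloor\mu\nu^4/w\rfloor$ edges of weight $w/\nu^4$. Order these edges at random, and list the components of every initial segment.

Let $X$ be extreme of degree $d>0$, and let $w\le d$ be the largest multiplicity in its cut. No contracted pair leaves $X$, and rounding lowers each remaining cut by at most $d/\nu^2$. Suppose that $X$ is currently a union of $j\ge2$ components. Each had degree more than $d$ before rounding, so the edges between them weigh at least
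$$\tfrac12\big(jd(1-\nu^{-2})-d\big)\ge\tfrac12(1-1/\nu)(j-1)d.$$
The edges leaving $X$ weigh at most $d$. Thus an edge of the first kind comes before all those of the second kind with probability at least $(1-1/\nu)(j-1)/(j+1)$. Multiplying over $j$, we see that $X$ is listed with probability $\Omega(\nu^{-2})$. Hence $O(\nu^2\log\nu)$ independent trials, run in parallel, suffice. □

**Claim 4.** *If $\rho$ is given by areas, then it can be evaluated on a batch in time $\tilde O(n+\sum_W|W|)$.*

**Proof.** For a laminar family, order $V$ so that the members are intervals. The complement of an area $W$ consists of at most $|W|+1$ maximal intervals; give them weight $r(W)$. Then $\rho(X)$ is the largest weight of an interval containing $X$. One sweep over the left ends, with a search tree on the right ends, finds all these values. For a batch of the second kind, $W$ avoids $U-T_j$ if and only if $W\cap U\subseteq T_j$, so one scan of each area is enough. □

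## 3. Minimum extensions

By (7), in-violated sets are detected by extreme sets. We show here how to detect out-violated sets, and then construct a minimum extension. For $x\in V$, let $K/x$ be the graph on $V$ obtained by identifying $s$ with $x$. The next lemma does not need (2).

**Lemma 5.** *Suppose that $K$ has no in-violated set.*

(5.1) *The out-violated sets form a chain, and each of them satisfies $f_K(Y)<f_K(V)/2$.*

(5.2) *A non-empty set $X$ satisfies $d_{K/x}(X)<\rho(X)$ if and only if $V-X$ is out-violated and avoids $x$. In that case $d_{K/x}(X)=d_K(V-X)$.*

**Proof.** If $Y$ and $Y'$ are not nested, then (4) gives
$$d_K(Y)+d_K(Y')\ge\rho(Y-Y')+\rho(Y'-Y)\ge\rho(V-Y')+\rho(V-Y),$$
so they are not both out-violated. If $Y$ is out-violated, then $d_K(Y)<\rho(V-Y)\le d_K(V-Y)$, and (6) completes (5.1). For (5.2), note that $d_{K/x}(X)=d_K(V-X)$ if $x\in X$, while $d_{K/x}(X)=d_K(X)\ge\rho(X)$ otherwise. □

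A *test* of $K$ is the following procedure. Evaluate $\rho$ on the extreme sets of $K$. If none is in-violated and $f_K(V)>0$, do the same in $K/x$ for $O(\log n)$ vertices $x$, drawn independently with probabilities proportional to $f_K(x)$.

By (5.2) and (7), each $x$ yields the largest out-violated set avoiding $x$, and the maximum violation of such a set. By (5.1), with high probability some $x$ avoids all out-violated sets. So a test, which uses $O(\log n)$ batches, decides whether $K$ covers $R$. When no set is in-violated, it also finds the largest out-violated set and the maximum violation. In parallel we try all $x\in V$ and obtain the whole chain, since each member is the largest one avoiding some vertex.

**Lemma 6.** *One can efficiently find a minimum extension $H$ in which every small component contains a set $X$ with $R(X)>d_G(X)$.*

**Proof.** Go through the extreme sets of $G$, smaller sets first. If the current set is in-violated, *mark* it, and add just enough edges from $s$ to one of its vertices. Let $K$ be the resulting graph and $f=f_K$. By (7) applied in $G$, the graph $K$ has no in-violated set. The maximal marked sets $Z_1,\dots,Z_p$ are disjoint, contain all neighbours of $s$, and satisfy
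$$\rho(Z_i)-d_G(Z_i)=f(Z_i)>0.$$
Being extreme, each lies within a component of $G$.

To do this in parallel, let $a(X)$ be the number of edges from $s$ to $X$ just after $X$ is treated. It is the maximum of $\rho(X)-d_G(X)$ and the sum of $a$ over the children of $X$. These numbers are computed by tree contraction [14].

If $K$ covers $R$, take $H=K$. Otherwise let $\Delta$ be the maximum violation and $Y_0$ the smallest out-violated set. Let $P$ be the union of the components of $G$ adjacent to $s$. Choose $y\in Y_0$, in $P$ if possible. A set $S$ meets $Y_0$ if and only if adding $\Delta$ edges from $s$ to each vertex of $S$ gives a cover. So binary search finds $y$ with $O(\log n)$ tests. Let $H$ be $K$ with $\Delta$ new edges $sy$. It covers $R$ by (5.1).

We show that $f(V)+\Delta\le Q$. Let $Y$ be the largest out-violated set of violation $\Delta$. Suppose first that every $Z_i$ is contained in $Y$ or disjoint from it. Since $R(Y)-d_G(Y)\ge f(Y)+\Delta$, the subpartition formed by $Y$ and the sets $Z_i$ disjoint from $Y$ gives the inequality.

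Otherwise some $Z=Z_i$ meets both $Y$ and $V-Y$. We have $d_K(Y\cap Z)\ge\rho(Z)=d_K(Z)$, so $d_K(Y\cup Z)\le d_K(Y)$ by (3). The choice of $Y$ forces $Y\cup Z=V$. Hence, by (6),
$$\Delta\le d_K(V-Y)-d_K(Y)=f(V-Y)-f(Y)\le f(Z)-f(V-Z).$$
Thus $f(V)+\Delta\le2f(Z)$, and the partition $\{Z,V-Z\}$ shows that $2f(Z)\le Q$.

Finally, a small component of $H$ contains some $Z_i$, unless $\Delta=1$ and $y\notin P$. Suppose that $y\notin P$, so that $X=V-Y_0$ contains $P$. If $X\ne P$, then $d_K(Y_0)=d_K(X-P)\ge\rho(X)$, a contradiction. So $X=P$ and $d_K(Y_0)=0$. Then $\Delta\ge\rho(X)\ge2$ by (2). □

## 4. Random pairs

In this section we split off, in one round, a constant expected fraction of the edges at $s$. Fix $\delta=10^{-3}$.

A family of subsets of a set $\Omega$ of size $\omega$ is *thin* if

(a) each member has at most $(1/2+\delta)\omega$ elements;

(b) any two members share at most one element;

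(c) at most $\delta\omega$ elements belong to three or more members.

**Lemma 7.** *Let $\omega\ge2\delta^{-3}$, and let two thin families on $\Omega$ be given. With probability at least $1/11$, a uniformly random pair of distinct elements is contained in no member of either family.*

**Proof.** Call a member *large* if it has more than $\delta\omega$ elements. By (b), any $2/\delta$ large members of one family would cover more than $2\omega-2\delta^{-2}\ge\omega$ elements. So each family has fewer than $2/\delta$ large members, and at most $2\delta^{-2}\le\delta\omega$ elements belong to two of them. Call an element *special* if, in one of the families, it belongs to three members or to two large members. There are at most $4\delta\omega$ special elements.

For each family, form a partition of $\Omega$ by assigning each element to a large member containing it, and making it a singleton if there is none. While the partition has four or more classes, merge the two smallest. We obtain two partitions with at most three classes each, all of size at most $(1/2+\delta)\omega$.

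Let $a_i$ and $b_j$ be the relative sizes of their classes, and $c_{ij}$ those of the intersections. Two independent uniform elements $u,v$ are separated by both partitions with probability
$$1-\sum a_i^2-\sum b_j^2+\sum c_{ij}^2\ \ge\ 1-2\left(\tfrac12+\delta\right)+\tfrac19\ =\ \tfrac19-2\delta.$$

Suppose that they are so separated but belong to a common member. Then either one of them is special, or $u$ is not special and $v$ belongs to one of the at most four members through $u$ that are not large. These events have probability at most $8\delta$ and $4\delta$. So $u$ and $v$ are distinct and in no common member with probability at least $1/9-14\delta>1/11$. Conditioning on $u\ne v$ can only increase this. □

Let $K$ cover $R$, with $D=f_K(V)\ge\delta^{-4}$. If $\delta^4D\ge n$, put $t=\lfloor\delta^4D/n\rfloor$ and $b=2t$. Otherwise put $t=b=1$. From the edges $sv$, for each $v$, form $\lfloor f_K(v)/b\rfloor$ disjoint *bundles* of $b$ edges. In both cases the number $N$ of bundles satisfies

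$$(1-2\delta^4)D\le Nb\le D,\qquad\delta^{-4}/2\le N\le\delta^{-4}n.\tag{8}$$

Let $S$ be a set of disjoint pairs of bundles. We obtain $K_S$ by splitting off, for each pair of $S$, $t$ edges of one bundle with $t$ edges of the other. Thus each pair lying in $X$ lowers its degree by $2t$. We define two subsets of $S$.

- $S'$ is obtained from $S$ by deleting the pairs that lie in an in-violated extreme set of $K_S$.
- $S''$ is obtained from $S'$ by deleting the pairs that lie in an out-violated set of $K_{S'}$.

**Claim 8.** *The graph $K_{S'}$ has no in-violated set, and $K_{S''}$ covers $R$.*

**Proof.** Deleting pairs never lowers a degree. Let $X$ be in-violated in $K_S$. By (7), it contains an in-violated extreme set $Z$ with $d_{K_S}(Z)\le d_{K_S}(X)$. All pairs lying in $Z$ are deleted, so
$$d_{K_{S'}}(X)\ge d_{K_S}(X)+d_K(Z)-d_{K_S}(Z)\ge d_K(Z)\ge\rho(Z)\ge\rho(X).$$
In $K_{S''}$, every out-violated set of $K_{S'}$ has regained the degree it had in $K$. □

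A *round* consists of choosing a uniformly random sequence of $k=\lfloor\delta N/10\rfloor$ disjoint pairs of bundles, calling their set $S$, and replacing $K$ by $K_{S''}$. By Claim 8 and (5.1), it needs one computation of extreme sets and one test. It creates $O(n)$ new adjacent pairs.

**Lemma 9.** *Each of the $k$ pairs belongs to $S''$ with probability at least $1/11$. Consequently the expected degree of $s$ after a round is at most $(1-\delta/440)D$.*

**Proof.** Let $e$ be one of the pairs, and fix the set $T$ of the others. Then $e$ is a uniform pair from the set $\Omega$ of bundles not used by $T$, which we call *free*. We have $\omega=|\Omega|\ge(1-\delta/5)N\ge2\delta^{-3}$. We define two families that depend on $T$ only.

- $X\in\mathcal A$ if, for some pair $g$ of free bundles lying in $X$, the set $X$ is in-violated and extreme in $K_{T+g}$.
- $X\in\mathcal B$ if, for some pair $g$ of free bundles lying in $X$, the set $X$ is out-violated in $K_{T'+g}$.

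*Step 1: If $e$ lies in no member of $\mathcal A\cup\mathcal B$, then $e\in S''$.*

The pair $e$ lies in no in-violated extreme set of $K_{T+e}$. Nor does it lie in such a set $X$ of $K_T$. Indeed, splitting $e$ would lower the degree of $X$ by $2t$ and those of its subsets by at most $2t$, so $X$ would remain in-violated and extreme.

If $e$ does not lie in a set, then that set and its subsets have the same degrees in $K_T$ and $K_{T+e}$. So these two graphs have the same in-violated extreme sets, and $S'=T'+e$. The definition of $\mathcal B$ now gives $e\in S''$.

By Lemma 7, it remains to prove that the maximal members of $\mathcal A$, and those of $\mathcal B$, induce thin families on $\Omega$.

*Step 2: Property (a).*

Every $X\in\mathcal A\cup\mathcal B$ satisfies $d_K(X)-2kt<R(X)\le d_K(V-X)$. By (6), $f_K(X)<D/2+kt$. By (8), the number of bundles in $X$ is therefore at most
$$D/(2b)+k\le(1/2+\delta/5)N\le(1/2+\delta)\omega.$$

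*Step 3: Property (b).*

Put $J=K_T$ when treating $\mathcal A$, and $J=K_{T'}$ when treating $\mathcal B$. The free bundles are intact in $J$. We have

$$d_J(Z)\ge d_J(X)-2t+1\quad\begin{cases}\text{for }X\in\mathcal A\text{ and }\emptyset\ne Z\subseteq X,\\ \text{for }X\in\mathcal B\text{ and }\emptyset\ne Z\subseteq V-X.\end{cases}\tag{9}$$

For $\mathcal A$, this holds because $X$ is extreme in $K_{T+g}$. For $\mathcal B$, Claim 8 gives $d_J(Z)\ge\rho(V-X)>d_J(X)-2t$.

Let $X,X'$ be distinct maximal members of the same family. Applying (9) to $X-X'$ and $X'-X$, and then (4), we get

$$f_J(X\cap X')\le2t-1.\tag{10}$$

If $b=2t$, then $X$ and $X'$ share no free bundle, and both (b) and (c) hold. If $b=t=1$, then (10) gives (b).

*Step 4: Property (c) when $b=t=1$.*

Let a free edge $su$ belong to three maximal members $Y_1,Y_2,Y_3$ of the same family. Each $Y_i$ contains a second free edge, which by (b) belongs to neither of the other two. So all the sets $Y_i^\star$ are non-empty. By (9),
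$$\sum_{i=1}^3d_J(Y_i^\star)\ge\sum_{i=1}^3d_J(Y_i)-3.$$
Here we compare $Y_i$ with $Y_i^\star$ for $\mathcal A$, and $Y_1,Y_2,Y_3$ with $Y_2^\star,Y_3^\star,Y_1^\star$ for $\mathcal B$. Now (5) gives $d_J(Y_4^\star)\le1$. Thus $su$ is the only edge leaving $Y_4^\star$, and $u$ belongs to a small component $C\subseteq Y_1$ of $J$.

For $\mathcal A$, we have $d_K(C)\ge\rho(Y_1)\ge2$ by (2), while $d_J(C)=1$. So some pair of $T$ lies in $C$. Hence there are fewer than $k\le\delta\omega$ such edges $su$.

For $\mathcal B$, we show that $J$ has at most $3\le\delta\omega$ small components. Let $Y\in\mathcal B$ and $r=\rho(V-Y)$. Then $r\ge2$ by (2), $f_J(Y)\ge2$, and $d_J(Y)\le r+1$. If a small component $C'$ is not contained in $Y$, then at least $d_J(C'-Y)-1\ge r-1$ edges join $C'-Y$ to $Y$. Two such components would give $d_J(Y)\ge2(r-1)+2\ge r+2$. So $Y$ contains all small components but at most one. If there were four of them, we would have $f_J(Y_1\cap Y_2)\ge2$, contrary to (10).

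This proves the first statement. As $2t\ge b$, $k\ge\delta N/20$ and $Nb\ge D/2$, the expected decrease of the degree of $s$ is at least $2tk/11\ge\delta D/440$. □

## 5. Large multiplicities

Lemma 9 leads to $O(\log(nD))$ rounds, which is too many for a parallel algorithm when $D$ is exponential. In this section, needed only in the parallel model, we reduce $D$ to $O(n^2)$. Sets of pairs of edges are stored by recording, for each $u,v\in V$, the number of pairs of *type* $\{su,sv\}$.

**Claim 10.** *Let a set of pairs and a laminar family be given. Suppose that each member $Z$ has a positive integer demand, at most the number of pairs lying in $Z$. In NC one can select pairs so that every member contains at least its demand of selected pairs, and every selected pair lies in a member that contains exactly its demand.*

**Proof.** Ignore the pairs lying in no member. In the forest of the family, attach each remaining type as a leaf to the smallest member in which it lies. Let $c(Z)$ be the number of pairs at or below a node $Z$. Put $a=0$ at the leaves. At other nodes let $a(Z)$ be the maximum of the demand of $Z$ and the sum of $a$ over its children. Then $a\le c$, and $a$ is computed by tree contraction [14].

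We give each node $Z$ an amount between $a(Z)$ and $c(Z)$. A root receives its value of $a$. Each node first passes to every child the value of $a$ at that child. It then distributes what is left by filling the children up to $c$, in a fixed order. The amounts at the leaves define the selection, and all demands are met.

Suppose that a member $Z$ receives $a(Z)$. Either this equals its demand, or each child $Z'$ receives exactly $a(Z')$. So the path from a root to a leaf with positive amount contains a member that receives exactly its demand.

The amount of a child depends on that of its parent by a map of the form $x\mapsto\min\{\gamma,\max\{\alpha,x-\beta\}\}$. Such maps are closed under composition, so all amounts can be computed in NC. □

The *slack* of $X\subsetneq V$ is $\sigma(X)=d_K(X)-R(X)$, taken in the current graph. Splitting off never increases it.

**Lemma 11.** *Let $K$ cover $R$, and let a set of disjoint pairs of edges at $s$ be given. In the parallel model one can admissibly split off some of these pairs so that each of the others lies in a set of slack at most 3 in the resulting graph.*

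**Proof.** Split off all the pairs. Apply Claim 10 to the in-violated extreme sets, the demand of a set being half its violation, rounded up. Undo the selected pairs, and call the result $K_1$. By (7), it has no in-violated set. Every undone pair lies in a set $Z\ne V$ with

$$d_{K_1}(Z)\le\rho(Z)+1.\tag{11}$$

Put $v(Y)=\rho(V-Y)-d_{K_1}(Y)$. Apply Claim 10 to the pairs still split and the chain of out-violated sets of $K_1$, with demands $\lceil v(Y)/2\rceil$. Undo the selected pairs. The result covers $R$. Both applications are legitimate because $K$ covers $R$.

If the second stage undoes nothing, we are done by (11). Otherwise one set $Y$ of the chain contains all the pairs undone in that stage, and their number is $h=\lceil v(Y)/2\rceil$. In the final graph, therefore,

$$\sigma(Y')\le v(Y)+1-v(Y')\quad\text{for }Y\subseteq Y'\subsetneq V.\tag{12}$$

In particular $\sigma(Y)\le1$. It remains to show that each set $Z$ of (11) is contained in a set of slack at most 3.

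If $Z\cap Y=\emptyset$, then $\sigma(Z)\le1$.

If $Z\cap Y\ne\emptyset$ and $Z\cup Y\ne V$, then $d_{K_1}(Z\cap Y)\ge\rho(Z)\ge d_{K_1}(Z)-1$. So $v(Y\cup Z)\ge v(Y)-1$ by (3), and $\sigma(Y\cup Z)\le2$ by (12).

If $Z\cup Y=V$, write $f=f_{K_1}$. By (6) and (11),
$$v(Y)\le f(V-Y)-f(Y)\le f(Z)-f(V-Z)\le v(V-Z)+1.$$
Hence at least $h-1$ of the $h$ pairs lie in $V-Z$. At most one lies in $Z$, and $\sigma(Z)\le3$. □

**Lemma 12.** *If $K$ covers $R$, then in the parallel model one can find admissible splittings that reduce the degree of $s$ to $O(n^2)$.*

**Proof.** Call a vertex *rich* if it has initially at least $2n$ edges to $s$. Reserve $2n$ of these edges at each rich vertex, and call its other edges to $s$ *spare*. We maintain disjoint *blocks*, starting with the singletons of the rich vertices.

While there are at least two blocks, match them up, leaving out at most one. For matched blocks $B,B'$, list the spare edges of each, vertex by vertex, and pair the two lists term by term until one ends. The types of these pairs are computed by prefix sums. Apply Lemma 11 to all pairs of all matched blocks together.

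If some pair $su,sv$ between $B$ and $B'$ is not split, choose one, call $uv$ a *link*, and replace the two blocks by their union. Otherwise one of the two has no spare edge left; discard one such block. After $O(\log n)$ iterations at most one block $B$ remains. Let $f$ refer to the current graph. Every vertex outside $B$ has $f(v)\le2n$, so we may assume that $B$ exists.

Suppose that $B=\{u\}$. If $f(u)>f(V-u)$, split off $\lfloor(f(u)-f(V-u))/2\rfloor$ pairs $su,su$. By (6), each set $X\ne V$ containing $u$ still has degree at least that of $V-X$, which is unchanged. So these splittings are admissible, and the degree of $s$ becomes $O(n^2)$.

Otherwise the links in $B$ form a spanning tree of $B$, and each is contained in a set of slack at most 3. Consider two sets $X,X'\subsetneq V$ that share a rich vertex and satisfy $\sigma(X)+\sigma(X')<4n$. If
$$R(X)+R(X')\le R(X-X')+R(X'-X),$$
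then (4) gives $\sigma(X)+\sigma(X')\ge2f(X\cap X')\ge4n$. So this inequality fails. By the symmetry of $R$, it follows that $X\cup X'\ne V$. Since $R$ is skew-supermodular [8, Lemma 4], it also follows that $R(X)+R(X')\le R(X\cap X')+R(X\cup X')$. By (3), $\sigma(X\cup X')\le\sigma(X)+\sigma(X')$.

Applying this along the tree, we obtain a set $X$ with $B\subseteq X\subsetneq V$ and $\sigma(X)\le3n$. By (6), $f(X)-f(V-X)=\sigma(X)-\sigma(V-X)\le3n$. Therefore $f(V)\le4n^2+3n$. □

## 6. Recognizing the obstacle

When there is exactly one small component, its edge may have very few admissible partners, so sampling does not find one. We show that three failed attempts reveal enough structure to examine all remaining candidates together.

**Lemma 13.** *Let $K$ cover $R$ and have exactly one small component $C$, joined to $s$ by the edge $sc$. One can efficiently find a neighbour $x$ of $s$ in a big component such that $sc,sx$ is admissible, or conclude that there is none.*

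**Proof.** Let $\bar C$ be the union of $C$ and the components of $K-s$ not adjacent to $s$. A *blocker* is a set $Y\subsetneq V$ that contains $c$ and another neighbour of $s$, and satisfies $d_K(Y)\le\rho(V-Y)+1$. Every blocker contains $\bar C$, since otherwise
$$d_K(Y)\ge d_K(\bar C-Y)+2\ge\rho(V-Y)+2.$$

Let $x\ne c$ be a neighbour of $s$. If $c,x\in X$ and $\rho(X)>0$, then by (2),
$$d_K(X)=d_K(X\cap C)+d_K(X-C)\ge2\rho(X)\ge\rho(X)+2.$$
So splitting off $sc,sx$ creates no in-violated set. The out-violated sets it creates are exactly the blockers containing $x$. By Lemma 5, the vertex $x$ belongs to at most one maximal blocker. One test either finds this blocker or shows that the pair is admissible.

Up to three times, choose and test a neighbour of $s$ that belongs to a big component and to none of the blockers found so far. If there is no such neighbour, or if the pair is admissible, we are done. So we may assume that three maximal blockers have been found.

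Consider any three distinct maximal blockers $Y_1,Y_2,Y_3$. Put $k_i=\rho(V-Y_i)$, and suppose that $k_1\ge k_2\ge k_3$. Each blocker has a neighbour of $s$ of its own, so all the sets $Y_i^\star$ are non-empty. By (5),
$$k_1+k_2+k_3+3\ge\sum_{i=1}^3d_K(Y_i)\ge k_2+k_1+k_1+d_K(Y_4^\star)+2.$$
Since $c\in Y_4^\star$, equality holds throughout. Thus the $k_i$ have a common value $k>0$, each $d_K(Y_i)$ equals $k+1$, and $d_K(Y_4^\star)=1$. The last equality gives $Y_4^\star=\bar C$.

Suppose that $P=(Y_1\cap Y_2)-\bar C$ is non-empty. It avoids $Y_3$, so $d_K(Y_1\cap Y_2)=1+d_K(P)\ge k+1$. By (3), $d_K(Y_1\cup Y_2)\le k+1$. As $Y_3^\star\ne\emptyset$, the set $Y_1\cup Y_2$ is a blocker, contrary to maximality. We conclude that all maximal blockers $Y$ have $\rho(V-Y)=k$, and that the sets $Y-\bar C$ are disjoint and have degree $k$.

Now let $Y_1$ be one of the blockers found, and contract $Y_1+s$ to a vertex $z$. Every non-empty subset of $V-Y_1$ has degree at least $k$, so the contracted graph has edge-connectivity exactly $k$. Using (2.2), find the maximal sets $T_1,\dots,T_h$ of degree $k$ avoiding $z$. We claim that a neighbour $x\notin Y_1$ of $s$ belongs to a blocker if and only if

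$$x\in T_j\ \text{ and }\ \rho(V-\bar C-T_j)\ge k\quad\text{for some }j.\tag{13}$$

Note that $V-\bar C-T_j$ contains the non-empty set $Y_1-\bar C$. If (13) holds, then $\bar C\cup T_j$ has degree $k+1$ and is a blocker. Conversely, let $Y$ be a maximal blocker containing $x$. Then $Y-\bar C\subseteq T_j$ for some $j$, and (13) follows by monotonicity. So one batch decides (13) for all $x$. □

## 7. Complete admissible splitting off

We can now give the algorithmic version of (1.1). In this section $m$ counts the adjacent pairs of $K$.

**Theorem 14.** *Let $\rho$ be a monotone function satisfying (2). Suppose that $K$ covers $R$, that $f_K(V)$ is even, and that the number of small components is not 1. Then a complete admissible splitting off can be found efficiently.*

**Proof.** *Step 1: Reducing the degree of $s$ to a constant.* In the parallel model, first apply Lemma 12. In both models the degree of $s$ is now polynomial in $n$. Perform rounds as long as it is at least $\delta^{-4}$. By Lemma 9 and Markov's inequality, this ends after $O(\log n)$ rounds with high probability. In the sequential model, all graphs involved have $O(m+n\log n)$ adjacent pairs, and we use $O(\log^2n)$ batches and computations of extreme sets.

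*Step 2: Restoring the hypothesis of (1.1).* Suppose that the current graph has exactly one small component $C$. We undo at most two splittings, which preserves the covering.

If $K$ had at least two small components, choose two of them and undo the splittings, if any, that used their edges to $s$. Both become small components again.

If $K$ had none, then $C$ is a union of some number $j$ of components of $K-s$, each having at least two edges to $s$ in $K$. So $C$ contains at least $j$ split edges, loops included. One of these is not needed to connect the $j$ components, and a spanning tree computation finds it. Undo that splitting. Then $C$ remains connected and has three edges to $s$, so no small component is left.

*Step 3: Finishing.* By (1.1), the remaining edges at $s$ have an admissible pairing. Their number is bounded by a constant, so we test all pairings. □

As an application, we obtain a splitting that serves all possible areas simultaneously. For $\emptyset\ne W\subsetneq V$, let $\lambda_K(W)$ be the largest $r$ such that every $v\in V-W$ is joined to $W$ by $r$ edge-disjoint paths of $K$. For a singleton $W$ this is the edge-connectivity of $V$ in $K$, the quantity preserved by the splitting algorithm of [4].

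**Theorem 15.** *Let $K$ be a 2-edge-connected graph on $V+s$ in which $s$ has even degree. There is a complete splitting off whose result $G'$ satisfies*
$$\lambda_{G'}(W)=\lambda_K(W)\quad\text{for all }\emptyset\ne W\subsetneq V.$$
*With high probability, it can be found in time $\tilde O(m)$ for polynomially bounded multiplicities, and in RNC for arbitrary ones.*

**Proof.** Put $\rho(V)=0$, and $\rho(X)=\lambda_K(V-X)$ for $\emptyset\ne X\subsetneq V$. By Menger's theorem,
$$\rho(X)=\min_{\emptyset\ne Z\subseteq X}\min\{d_K(Z),d_K(V-Z)\}.$$
Thus $\rho$ is monotone and satisfies (2), and $K$ covers $R$ and has no small component. Theorem 14 gives $\lambda_{G'}\ge\lambda_K$. The reverse inequality holds for every splitting off.

It remains to evaluate $\rho$. List, with their degrees, the extreme sets of $K$ and of the graphs $K/x$, where the vertices $x$ are chosen as in a test. We claim that, with high probability, for all $\emptyset\ne X\subsetneq V$ the value $\rho(X)$ is the least degree of a listed subset of $X$.

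A listed set $Z$ has degree $d_K(Z)$ or $d_K(V-Z)$, so this least degree is at least $\rho(X)$. If $\rho(X)=d_K(Z)$ for some non-empty $Z\subseteq X$, then equality follows from (7).

Otherwise $\rho(X)=d_K(V-Z)<\mu(Z)$ for some non-empty $Z\subseteq X$, where $\mu(Z)=\min\{d_K(Z'):\emptyset\ne Z'\subseteq Z\}$ for $Z\ne V$, and $\mu(V)=0$. For the monotone function $\mu$, the graph $K$ has no in-violated set, and $V-Z$ is out-violated. By (5.1), with high probability one of the chosen vertices $x$ avoids all sets that are out-violated for $\mu$. Then $d_{K/x}(Z)=\rho(X)$, and (7) applies in $K/x$. This proves the claim, which settles the parallel case.

In the sequential case the list consists of $O(\log n)$ laminar families, and Theorem 14 only uses laminar batches. Order $V$ so that the members of the batch are intervals. Compute the first and last vertex of each listed set, going up its forest. One sweep then evaluates the batch in time $\tilde O(n)$. □

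## 8. Augmentation

We now combine the minimum extension, the recognition of the obstacle and the splitting theorem.

**Theorem 16.** *Let $G$ be a graph and $\rho$ a monotone function that does not take the value 1. Then a minimum set of new edges satisfying (1) can be found efficiently. In particular, for polynomially bounded numbers it can be found with high probability in time $\tilde O(n+m)$ plus $O(n\log^2n)$ evaluations of $\rho$.*

**Proof.** Compute the minimum extension $H$ of Lemma 6, so that $f_H(V)=Q$. In each case below we reach a graph satisfying the hypotheses of Theorem 14. We split it off completely and delete any loops.

*Case 1: $Q$ is odd.* As in [8], we duplicate one edge at $s$. If there is exactly one small component, duplicate its edge. Otherwise duplicate an edge to a component that is not small, if there is one, and any edge if there is not. The number of small components is now different from 1; in the last situation it is even. We obtain $\lceil Q/2\rceil$ edges, which is optimal.

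*Case 2: $Q$ is even and the number of small components is not 1.* Theorem 14 applies to $H$ and gives $Q/2$ edges.

*Case 3: $Q$ is even and there is exactly one small component, with edge $sc$.* By parity there is a big component. Apply Lemma 13. If it finds an admissible pair, split that pair off. No small component remains, and we obtain $Q/2$ edges in all.

Otherwise $Opt=Q/2+1$, by Lemma 6 and (1.2). Add a new edge from $c$ to a big component. The graph still covers $R$ and has no small component, so we obtain $Q/2+1$ edges in all. □

**Theorem 17.** *Consider the node to area augmentation problem with $r(W)\ne1$ for every area $W$.*

(17.1) *If multiplicities and requirements are bounded by a polynomial in $n$, then an optimal solution can be found with high probability in time $\tilde O(n+m+\sum_W|W|)$.*

(17.2) *For arbitrary multiplicities and requirements written in binary, an optimal solution can be found in RNC.*

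**Proof.** The function $\rho$ defined by the areas is monotone and satisfies (2). It can be evaluated on a batch as in Claim 4, and on a single set in NC. Apply Theorem 16. □
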